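# An approximation scheme for the minimum $P_k$ partition problem in Euclidean space of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic polynomial-time approximation scheme for partitioning a set of points of $\mathbb{R}^d$, $d$ fixed, into paths of exactly $k$ points and of minimum total length. The number $k$ is part of the input. To our knowledge, the best ratio previously available for arbitrary $k$, even in the plane, was the $4(1-1/k)$ of Goemans and Williamson. For $k\ge 3$ we also obtain a scheme under the differential ratio. The main step is an exchange argument that bounds the number of paths meeting a region, over all length scales together. We also show that, when $k$ is part of the input, star metrics admit no scheme unless **P** = **NP**.

*Key words:* graph partitioning, $P_k$-packing, approximation scheme, Euclidean instances, standard approximation, differential approximation.

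## 1 Introduction

### 1.1 Definition and approximability of the weighted $P_k$-partition problem

Let $k\ge2$, and let $w$ be a nonnegative weight function on the edges of a complete graph whose vertex set $V$ has $N=kn$ elements. A *$P_k$-partition* is a family of $n$ vertex-disjoint paths with $k$ vertices each. The problem MinP$_k$P asks for one of minimum total weight. We write MinMetricP$_k$P when $w$ satisfies the triangle inequality. We write MinP$_k$P$(\mathbb{R}^d)$ when $V$ consists of distinct rational points of $\mathbb{R}^d$ and $w$ is the Euclidean distance. Throughout, $d$ is fixed and $k$ belongs to the input.

For $k=2$ this is the perfect matching problem. For $k=N$ it is the shortest Hamiltonian path problem, which is **NP**-hard in the plane [12]. Goemans and Williamson [8] call MinMetricP$_k$P *exact path partitioning* and approximate it within $4(1-1/k)$. Monnot and Toulouse [11] prove that the two-matching algorithm of Hassin and Rubinstein [9] achieves $3/2$ for $k=4$. They also obtain, for arbitrary weights, differential ratios of $1/2$ for $k=4$ and $2/(3k)$ in general. Later work on the maximization version is summarized and improved in [15]. For minimization with unrestricted $k$, we know of no published improvement on [8], even for points in the plane.

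### 1.2 Approximation measures and geometric schemes

For an instance $I$, let $\mathrm{opt}(I)$, $\mathrm{wor}(I)$ and $\mathrm{apx}(I)$ be the weights of a lightest solution, of a heaviest solution and of the computed solution. A *standard* scheme guarantees $\mathrm{apx}(I)\le(1+\varepsilon)\,\mathrm{opt}(I)$ in polynomial time for each fixed $\varepsilon>0$. A *differential* scheme [6] guarantees $\mathrm{apx}(I)-\mathrm{opt}(I)\le\varepsilon\,(\mathrm{wor}(I)-\mathrm{opt}(I))$.

The schemes of Arora [2] and Mitchell [10] for the traveling salesman problem rest on *patching*: many crossings of a boundary are reconnected so that few remain. The method extends to problems such as Steiner forest [3], where merging two components preserves feasibility. This fails for $P_k$-partitions. The union of two crossing paths is not a path, and exchanging their tails changes their sizes.

A dynamic program must therefore keep a counter for each path that crosses a boundary, and it is polynomial for all $k$ only if there are boundedly many counters. Counters are also the main difficulty in Euclidean capacitated vehicle routing. There, [5] gives a quasi-polynomial scheme for arbitrary capacities and [1] a polynomial one for moderate capacities.

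### 1.3 Results and organization of the paper

Our main result is that MinP$_k$P$(\mathbb{R}^d)$ has a deterministic standard scheme, with a running time bounded independently of $k$ (Theorem 8). For $k\ge3$ it has a differential scheme as well (Theorem 10).

Section 2 contains the new idea. We allow paths and cycles whose sizes are multiples of $k$. Such cycles can be merged freely, so only the paths need separate counters. A packing argument leaves boundedly many paths of each length scale in a region, but the number of scales is unbounded. We overcome this by using a short path as a reserve of $k$ vertices, with which long paths passing nearby can be cut and reconnected.

Section 3 describes and analyzes the algorithm. Section 4 shows that bounded dimension cannot be replaced by planarity or bounded treewidth, since the problem is **APX**-hard on star metrics (Theorem 11). We do not improve the ratio of [8] for general metrics, and our argument does not cover partitions into cycles or trees.

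We count operations on weights at unit cost. The only properties of the Euclidean norm that we use are the norm axioms and $\|x\|_\infty\le\|x\|\le d\|x\|_\infty$, so the results hold for every $\ell_p$ norm.

## 2 From P$_k$P to partitions into paths and cycles

A *relaxed partition* is a family of vertex-disjoint paths and cycles covering $V$, each with a positive multiple of $k$ vertices. A cycle on two vertices is a double edge. A set *cuts* an edge if it contains exactly one of its ends. The following facts are immediate; the first is the usual deletion of every $k$th edge [8,9].

**Property 1** *(i) Every relaxed partition contains a $P_k$-partition.*

*(ii) Select at least two of the vertices visited by a walk, and one visit to each. Joining consecutive selected visits gives a path, or a cycle if the walk is closed. This shortcut is no heavier than the walk, and no set cuts more edges in the shortcut than in the walk.*

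Fix $0<\eta\le1$. For a relaxed partition $S$, let

$$\Phi(S)=(1+\eta)\,w(\text{paths of }S)+w(\text{cycles of }S).$$

Let $S^*$ minimize $\Phi$. It is used in the analysis only. Since an optimal $P_k$-partition is a relaxed partition,

$$w(S^*)\le\Phi(S^*)\le(1+\eta)\,\mathrm{opt}(I). \tag{1}$$

**Lemma 2** *Let $x\in\mathbb{R}^d$, $\ell>0$ and $\alpha\ge1$. At most $q(\alpha)=\lceil 4d(\alpha+2)/\eta\rceil^{2d}$ paths of $S^*$ have weight in $[\ell,2\ell)$ and a vertex within distance $\alpha\ell$ of $x$.*

**Proof.** These paths lie in the cube of center $x$ and side $2(\alpha+2)\ell$. Divide it into $\lceil 4d(\alpha+2)/\eta\rceil^{d}$ equal subcubes, each of diameter at most $\eta\ell/2$. Orient the paths arbitrarily. If there are more than $q(\alpha)$ of them, then two start in a common subcube and end in a common subcube. Two edges of total weight at most $\eta\ell$ turn these two paths into one cycle. This changes $\Phi$ by at most $\eta\ell-2\eta\ell<0$, a contradiction. ■

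The next lemma says that two paths of $S^*$ cannot meet at two distant places if a short path is available at each place.

**Lemma 3** *Let $A,B,P,P'$ be distinct paths of $S^*$, let $x$ be a vertex of $P$ and $x'$ a vertex of $P'$, and let $\delta\ge\max\{w(P),w(P')\}$. Suppose that each of $A$ and $B$ has a vertex within distance $\delta$ of $x$ and a vertex within distance $\delta$ of $x'$. Then $w(x,x')\le14\delta/\eta$.*

**Proof.** Let $a\in A$ and $b\in B$ be within $\delta$ of $x$, and let $a'\in A$ and $b'\in B$ be within $\delta$ of $x'$. We may assume $w(x,x')>2\delta$, so $a\ne a'$ and $b\ne b'$.

Split $A$ into three subpaths: $A_1$ from one end of $A$ to $a$, $A_2$ from $a$ to $a'$, and $A_3$ from $a'$ to the other end. The first and the last may be single vertices. Split $B$ likewise at $b$ and $b'$. Doubling $P$ gives a closed walk $\Gamma$ from $x$ that visits all of $P$ and weighs at most $2\delta$. Define $\Gamma'$ from $x'$ and $P'$ in the same way. Consider three walks.

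- $W_1$ follows $A_1$ to $a$, moves to $x$, follows $\Gamma$, moves to $b$, and follows $B_1$. It weighs at most $w(A_1)+w(B_1)+4\delta$.
- $W_3$ is built in the same way from $A_3$, $\Gamma'$ and $B_3$. It weighs at most $w(A_3)+w(B_3)+4\delta$.
- $W_2$ is closed. From $x$ it moves to $a$, follows $A_2$, moves to $x'$, follows $\Gamma'$, moves to $b'$, follows $B_2$ to $b$, returns to $x$, and follows $\Gamma$. It weighs at most $w(A_2)+w(B_2)+8\delta$.

Assign to $W_1$ the vertices of $A_1$ and $B_1$, together with between $0$ and $k-1$ vertices of $P$, so that their number is a multiple of $k$. This is possible because $P$ has at least $k$ vertices. Assign to $W_3$ the vertices of $A_3$ and $B_3$, completed from $P'$ in the same way. Assign all other vertices of the four paths to $W_2$, which visits them. Their number is positive, and it is a multiple of $k$ because the total is.

Shortcut each walk to its assigned vertices. This replaces the four paths by two paths and a cycle, and gives a relaxed partition. Both $w(A_2)$ and $w(B_2)$ are at least $w(x,x')-2\delta$, so $\Phi$ changes by at most

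$$8(1+\eta)\delta+8\delta-\eta\big(w(A_2)+w(B_2)\big)\le24\delta-2\eta\big(w(x,x')-2\delta\big).$$

By the choice of $S^*$ this quantity is nonnegative. Hence $w(x,x')\le12\delta/\eta+2\delta\le14\delta/\eta$. ■

We can now treat all scales together.

**Lemma 4** *There is an integer $m=(2d/\eta)^{O(d)}$, depending only on $d$ and $\eta$, such that every instance has a relaxed partition $S$ with the following properties:*

*(i) $w(S)\le(1+\eta)^2\,\mathrm{opt}(I)$;*

*(ii) for every $s>0$ and every axis-parallel cube of side $s$, at most $m$ paths of $S$ of weight at least $\eta s$ have a vertex in the cube.*

**Proof.** Let $\rho=d/\eta$. A path $A$ is *near* another path $P$ if some vertex of $A$ is within distance $\rho\,w(P)$ of some vertex of $P$. This relation is not symmetric. If $A$ is near $P$, then $A$ has a vertex within $(\rho+1)w(P)$ of every vertex of $P$.

Let $q=q(28(\rho+1)/\eta)$. Let $j\ge2$ be the least integer with $(jq+2)\,q\,2^{2-j}\le\eta$, and let $m=jq+2$. As $j=O(\log(q/\eta))$, the integer $m$ has the stated order. We build $S$ from $S^*$ as follows.

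---

1 Sort the paths of $S^*$ by nonincreasing weight;

2 For each path $P$ in this order, do:

&emsp;2.1 if fewer than $m$ of the paths kept so far are near $P$, *keep* $P$;

&emsp;2.2 otherwise *close* $P$, that is, add the edge between its ends;

3 Output the kept paths, the closed paths and the cycles of $S^*$.

---

• For (ii): Among the kept paths of weight at least $\eta s$ that have a vertex in the cube, let $P$ be the last in the order. The cube has diameter at most $ds\le\rho\,w(P)$, so all the others are near $P$. Since $P$ was kept, there are fewer than $m$ others.

• For (i): Closing $P$ costs at most $w(P)$. By (1), it suffices to show that the paths closed in step 2.2 have total weight at most $\eta\,w(S^*)$.

Let $P$ be such a path. At least $m$ earlier kept paths are near $P$, and each weighs at least $w(P)$. For each $i=0,\dots,j-1$, Lemma 2 shows that at most $q$ of them have weight in $[2^iw(P),2^{i+1}w(P))$. Thus two of them, $A$ and $B$, weigh at least $2^jw(P)$. Name them so that $B$ precedes $A$, and charge $P$ to the pair $(A,B)$.

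The paths $A$ and $B$ have vertices at distance at most $2(\rho+1)w(P)\le4\rho\,w(P)\le\rho\,w(A)$. So $B$ is an earlier kept path near $A$. Since $A$ was kept, fewer than $m$ charged pairs have $A$ as their first member.

Now fix a pair $(A,B)$ and put $\lambda=2^{1-j}w(A)$. Every path charged to the pair weighs less than $\lambda$, so its weight lies in $[\ell,2\ell)$ for some $\ell\in\{\lambda/2,\lambda/4,\dots\}$. For two charged paths with the same $\ell$, apply Lemma 3 with $\delta=2(\rho+1)\ell$. It shows that every vertex of one is within $28(\rho+1)\ell/\eta$ of every vertex of the other. By Lemma 2, there are at most $q$ charged paths for each $\ell$. Their total weight over all $\ell$ is therefore at most $2q\lambda=q\,2^{2-j}w(A)$.

Summing over the pairs, the closed paths weigh at most $m\,q\,2^{2-j}w(S^*)\le\eta\,w(S^*)$. ■

## 3 Approximating P$_k$P by means of axis-parallel cuts

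### 3.1 Description of the algorithm

A *block* is a nonempty intersection of $V$ with an axis-parallel box. A *bisection* splits a block into two blocks by a hyperplane orthogonal to a coordinate axis. A $P_k$-partition $T$ is *$b$-light* if repeated bisections can reduce $V$ to singletons in such a way that each block that occurs cuts at most $b$ edges of $T$. As in [10], the algorithm ranges over all boxes, which makes it deterministic.

An *arc* is a triple $(u,v,i)$ with $u\ne v$ in $V$ and $1\le i\le k-1$. It has weight $w(u,v)$ and *label* $i$, and it states that $u$ and $v$ are the $i$th and $(i+1)$th vertices of a path. A set of arcs is *correct at $v$* if, for some $i\in\{1,\dots,k\}$, its arcs incident with $v$ are exactly:

- one incoming arc with label $i-1$, absent if $i=1$;
- one outgoing arc with label $i$, absent if $i=k$.

The sets that are correct at every vertex are precisely the $P_k$-partitions with oriented paths. Given $b$, the algorithm is the following.

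---

1 For each block $X$, by increasing cardinality, and each set $B$ of at most $b$ arcs cut by $X$, do:

&emsp;1.1 if $X=\{v\}$, set $f(X,B)=0$ when $B$ is correct at $v$, and $f(X,B)=\infty$ otherwise;

&emsp;1.2 if $|X|>1$, set $f(X,B)$ to the minimum of $w(C)+f(X_1,B_1)+f(X_2,B_2)$. Here $(X_1,X_2)$ ranges over the bisections of $X$, and $C$ over the sets of at most $b$ arcs between $X_1$ and $X_2$. The set $B_i$ consists of $C$ and the arcs of $B$ with an end in $X_i$. Choices with $|B_1|>b$ or $|B_2|>b$ are omitted;

2 Output the union of the sets $C$ used to attain $f(V,\emptyset)$.

---

**Lemma 5** *The algorithm performs $N^{O(b+d)}$ operations. If a $b$-light $P_k$-partition $T$ exists, it outputs a $P_k$-partition of weight at most $w(T)$.*

**Proof.** There are at most $N^{2d}$ blocks, $dN$ bisections of a block, and $N^3$ arcs. This gives the running time.

By induction on $|X|$, a finite value $f(X,B)$ is the weight of a set $F$ of arcs inside $X$ such that $F\cup B$ is correct at every vertex of $X$. So the output is feasible whenever $f(V,\emptyset)$ is finite.

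Conversely, orient the paths of $T$. For a block $X$ of its decomposition, let $B_X$ be the set of arcs of $T$ cut by $X$. By induction again, $f(X,B_X)$ is at most the weight of the arcs of $T$ inside $X$. Take $X=V$. ■

### 3.2 Patching in a random dissection

It remains to show that a nearly optimal $b$-light solution exists for a constant $b$. We use the random dissection of Arora [2].

Choose integer powers of two $s_0$ and $L$ such that $ds_0$ is smaller than every distance in $V$ and $L$ is larger. A *scale* is a power of two in $[s_0,L]$. Draw $z$ uniformly from $[0,L)^d$. For a scale $s$, the *$s$-grid* consists of the hyperplanes $x_i=z_i+ts$, where $1\le i\le d$ and $t\in\mathbb{Z}$. Its cubes are the *cells* of side $s$.

Two cells are either nested or have disjoint interiors, and a cell of side $s_0$ contains at most one vertex. We ignore the event, of probability zero, that a vertex lies on a grid hyperplane or that a segment between two vertices meets the intersection of two such hyperplanes.

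The next lemma adapts Arora's patching argument. Following an idea of Rao and Smith [14], the patches are built for a fixed graph and then serve its subgraphs, which may depend on $z$. We give a full proof because this exact form is needed. Let $g=\lceil16d^2/\eta\rceil$ and $r=g^d$.

**Lemma 6** *Let $G$ be a multigraph on $V$ that does not depend on $z$. There is a random variable $Z_G\ge0$ with $\mathbb{E}[Z_G]\le\eta\,w(G)$ such that the following holds. For every subgraph $H$ of $G$ that is a path or a union of vertex-disjoint cycles, there is a multigraph $H'$ on the same vertices such that:*

*(i) if $H$ is a path, so is $H'$; otherwise $H'$ is a union of vertex-disjoint cycles, and the vertices of each cycle of $H$ lie on one cycle of $H'$;*

*(ii) $w(H')\le w(H)+Z_G$;*

*(iii) every cell cuts at most $8dr$ edges of $H'$.*

**Proof.** We introduce auxiliary nodes. Each has a location in $\mathbb{R}^d$, which determines edge weights, and a *home* cell. A node is regarded as belonging to a cell $Q$ exactly when its home is contained in $Q$. The home of a vertex of $V$ is the cell of side $s_0$ containing it, so for vertices this is ordinary membership.

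• *Gates.* Let $h$ be a hyperplane of the $s_0$-grid. Its *height* is the largest scale $s$ such that $h$ belongs to the $s$-grid. Its *faces* of side $s$ are the $(d-1)$-dimensional cubes into which it is divided by the hyperplanes of the $s$-grid not parallel to it.

A *gate* on $h$ consists of two nodes with a common location on $h$, one for each side of $h$, joined by an edge of weight zero called its *link*. Create an initial gate for each crossing of $h$ by an edge of $G$. The homes of its nodes are the two cells of side $s_0$ adjacent to the crossing. Subdividing at all initial gates turns each edge of $G$ into a path that alternates between *pieces* and links. The two ends of a piece have the same home.

On each $h$, declare the initial gates *current* and perform one round for each scale $s$, in increasing order. In round $s$, if a face $F$ of side $s$ contains $t(F)>r$ current gates, *merge* them: they cease to be current, and one new current gate is created at the location of one of them. A merge lowers the number of current gates by $t(F)-1\ge t(F)/2$. If $h$ has $c(h)$ initial gates, it follows that

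$$\sum_{F}t(F)\le2c(h), \tag{2}$$

where the sum is over the merges on $h$.

A merge in round $s$ is *effective* if the height of $h$ is at least $s$. Only effective merges are used in the construction. For such a merge, $F$ is the common facet of two cells of side $s$, and these are the homes of the nodes of the new gate. On each side of $h$ we add a *rail*. This is a path that starts at the node of the new gate and runs through the nodes of the merged gates on that side.

To order the nodes of a rail, divide $F$ into $g^{d-1}$ equal subcubes and visit them one after the other. The rail has $t(F)$ edges, and fewer than $g^{d-1}$ of them change subcube. As $t(F)>g^d$, it weighs at most

$$ds\big(t(F)/g+g^{d-1}\big)\le2ds\,t(F)/g. \tag{3}$$

• *Expected weight.* Let $Z_G$ be twice the total weight of all rails. Fix an axis $i$, and condition on $z_i \bmod s_0$ and on the other coordinates of $z$. This determines the hyperplanes of the $s_0$-grid orthogonal to axis $i$, their faces, and all merges on them. A merge in round $s$ is then effective with probability $s_0/s$. By (2) and (3), the conditional expected contribution of $h$ to $Z_G$ is at most

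$$\sum_F\frac{s_0}{s}\cdot\frac{8ds\,t(F)}{g}\le\frac{16ds_0\,c(h)}{g}.$$

An edge $uv$ crosses the $s_0$-grid $\|u-v\|_1/s_0\le d\,w(u,v)/s_0$ times in expectation. Hence $\mathbb{E}[Z_G]\le16d^2w(G)/g\le\eta\,w(G)$.

• *Rerouting.* Start from the subdivision of $H$ and go through the effective merges by increasing round. Replace each use of the link of a merged gate by the walk that follows one rail to the new gate, crosses the new link, and returns along the other rail. In the end, each edge of $H$ has become a walk with the same two ends.

In the union of these walks, repeatedly remove two copies of any link or rail edge that occurs at least three times. Call the result $H''$. It has the same odd-degree vertices as $H$, each component of $H$ stays connected in it, and each of its components contains a vertex of $H$. Moreover $w(H'')\le w(H)+Z_G$.

If $H$ is a path, then $H''$ has an Euler trail. Otherwise each component of $H''$ has an Euler tour. Shortcutting to the vertices of $H$ gives a graph $H'$ satisfying (i) and (ii). By Property 1, it suffices to prove (iii) for $H''$.

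• *Counting.* Let $Q$ be a cell of side $\sigma$. It cuts no piece. Consider the links and rails on a hyperplane $h$.

If $h$ misses the closure of $Q$, none of their nodes belongs to $Q$. If $h$ meets the interior of $Q$, its height is less than $\sigma$. Two adjacent cells whose common facet lies in $h$ are then both inside $Q$ or both outside. So $Q$ cuts no link and no rail edge on $h$.

There remain the $2d$ hyperplanes $h$ that contain a facet $F_0$ of $Q$. On such a hyperplane all rounds up to $\sigma$ are effective. Let $e$ be a link or rail edge of $H''$ on $h$ that is cut by $Q$, and let $\theta$ be the gate that owns its end in $Q$. Then $\theta$ is located in $F_0$, and it is initial or was created in a round at most $\sigma$.

If $e$ is the link of $\theta$, then $\theta$ is never effectively merged, since the links of such gates were removed. Otherwise $e$ lies on a rail of some face $F$. The side of $F$ exceeds $\sigma$, for if not, the whole rail would belong to $Q$. So $\theta$ is one of the gates merged at $F$.

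In both cases $\theta$ is current after round $\sigma$, and $F_0$ contains at most $r$ such gates. Each accounts for one link or at most two rail edges, with multiplicity at most two. Thus $Q$ cuts at most $2d\cdot4r$ edges. ■

### 3.3 Euclidean P$_k$P within the standard framework

**Lemma 7** *For $0<\varepsilon\le1$ there is an integer $b=(2d/\varepsilon)^{O(d)}$, independent of $k$ and $N$, such that every instance of MinP$_k$P$(\mathbb{R}^d)$ has a $b$-light $P_k$-partition of weight at most $(1+\varepsilon)\,\mathrm{opt}(I)$.*

**Proof.** Let $\eta=\varepsilon/(2(d+5))$. Take $S$ and $m$ from Lemma 4, and draw the random dissection.

Borrowing a term from [4], call a path $P$ of $S$ *badly cut* if, for some scale $s$ with $w(P)<\eta s$, its vertices do not lie in a single cell of side $s$. Since the cells are nested, it is enough to test the smallest such scale. In each coordinate, $P$ spans an interval of length at most $w(P)$. So $P$ is badly cut with probability at most $d\,w(P)/s\le d\eta$.

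Let $G$ be obtained from $S$ by closing all its paths. Then $G$ does not depend on $z$, and $w(G)\le2w(S)$. Let $H$ be the subgraph of $G$ formed by the cycles of $S$ and the closed versions of the badly cut paths. Apply Lemma 6 to $H\subseteq G$ to obtain $H'$. For each path $P$ of $S$, apply the lemma separately with $P$ as both the fixed graph and the subgraph, to obtain a path $P'$.

Let $S'$ consist of $H'$ and of the paths $P'$ for which $P$ is not badly cut. By Lemma 6 (i), $S'$ is a relaxed partition. Its weight satisfies

$$w(S')\le w(S)+\sum_{P\text{ badly cut}}w(P)+Z_G+\sum_PZ_P.$$

Taking expectations gives

$$\mathbb{E}[w(S')]\le\big(1+(d+3)\eta\big)w(S)\le e^{(d+5)\eta}\,\mathrm{opt}(I)\le(1+\varepsilon)\,\mathrm{opt}(I).$$

Fix a shift $z$ for which $w(S')\le(1+\varepsilon)\,\mathrm{opt}(I)$.

Consider a cell $Q$ of side $s$. If $Q$ cuts an edge of a path $P'$ of $S'$, then $P$ has vertices both inside and outside $Q$. As $P$ is not badly cut, $w(P)\ge\eta s$. By Lemma 4 (ii) there are at most $m$ such paths. Counting $H'$ as well, $Q$ cuts at most $8dr(m+1)$ edges of $S'$. The same bound holds for a $P_k$-partition $T$ contained in $S'$.

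Finally, $V$ meets at most two cells of side $L$ along each axis, and every cell of side greater than $s_0$ consists of $2^d$ cells of half its side. Split each such group along the $d$ axes in turn, skipping the splits that leave one side without vertices. This reduces $V$ to singletons by bisections. Each block that occurs is the set of vertices in a union of at most $2^d$ cells. Hence $T$ is $b$-light for $b=2^{d+3}dr(m+1)$. ■

**Theorem 8** *For every fixed $d$ and $0<\varepsilon\le1$, the algorithm achieves a $(1+\varepsilon)$-standard approximation for MinP$_k$P$(\mathbb{R}^d)$, with $k$ part of the input, in $N^{(2d/\varepsilon)^{O(d)}}$ operations.*

**Proof.** Run it with the value $b$ of Lemma 7 and apply Lemma 5. ■

Lemma 5 holds for arbitrary weights. One may therefore replace the distances by rational approximations within a factor $1+\varepsilon$ and rescale $\varepsilon$. This gives a polynomial-time scheme in the bit model as well.

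### 3.4 Euclidean P$_k$P within the differential framework

A standard scheme yields a differential one when the worst value exceeds the optimum by a constant factor. In fixed dimension this holds for $k\ge3$ on all but bounded instances. Let $K=4(32d)^d$.

**Lemma 9** *If $k\ge3$ and $N>64K$, every instance of MinP$_k$P$(\mathbb{R}^d)$ satisfies $\mathrm{wor}(I)-\mathrm{opt}(I)\ge\mathrm{opt}(I)/(4K)$.*

**Proof.** Let $o\in V$ minimize $D=\sum_{v}w(o,v)$, and let $R=\max_vw(o,v)$. The average distance between two distinct vertices is at least $D/N$. A uniformly random $P_k$-partition has $(1-1/k)N$ edges, so $\mathrm{wor}(I)\ge2D/3$.

To bound the optimum, we build a spanning tree. For each integer $i\ge0$, consider the vertices $v$ with $2^{-i-1}R<w(o,v)\le2^{-i}R$. Divide the cube of center $o$ and side $2^{1-i}R$ into $(32d)^d$ equal subcubes. In each subcube containing such vertices, join one of them to $o$, and join the others to that one. An edge of the second kind, added for $v$, weighs at most $2^{-i}R/16\le w(o,v)/8$. So the tree weighs at most $2(32d)^dR+D/8$. Doubling it and applying Property 1 gives

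$$\mathrm{opt}(I)\le KR+D/4.$$

If $D\ge8KR$, then $\mathrm{opt}(I)\le3D/8$, and the claim follows from $\mathrm{wor}(I)\ge2D/3$.

Otherwise $\mathrm{opt}(I)\le3KR$, and fewer than $64K$ vertices are farther than $R/8$ from $o$. So some vertex $a\ne o$ has $w(o,a)\le R/8$. Let $u$ be a vertex at distance $R$ from $o$. Take any $P_k$-partition in which a path begins with $u,o,a$, and change this beginning to $o,u,a$. The weight increases by $w(u,a)-w(o,a)\ge3R/4$. Hence $\mathrm{wor}(I)-\mathrm{opt}(I)\ge3R/4\ge\mathrm{opt}(I)/(4K)$. ■

**Theorem 10** *For every fixed $d$, MinP$_k$P$(\mathbb{R}^d)$, with $k\ge3$ part of the input, admits a polynomial-time differential approximation scheme.*

**Proof.** If $N\le64K$, enumerate all solutions. Otherwise apply Theorem 8 with accuracy $\varepsilon/(4K)$. Lemma 9 then gives $\mathrm{apx}(I)-\mathrm{opt}(I)\le\varepsilon\,(\mathrm{wor}(I)-\mathrm{opt}(I))$. ■

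## 4 Metric P$_k$P with weights 0 and 1

Call an instance a *star instance* if $V$ is divided into clusters, with weight $0$ inside a cluster and weight $1$ between clusters. These weights are the distances between vertices placed at the leaves of a star with edges of length $1/2$, several vertices being allowed at one leaf. The traveling salesman problem is trivial on such instances.

We use the following theorem of Petrank [13]. An instance of 3-dimensional matching consists of three sets of size $\nu$ and a family of triples, each with one element from each set. For some $\gamma>0$, and even if every element lies in at most three triples, it is **NP**-hard to distinguish instances with $\nu$ disjoint triples from instances with at most $(1-\gamma)\nu$ disjoint triples. Our encoding follows the classical reduction to 4-Partition [7].

**Theorem 11** *When $k$ is part of the input, it is **NP**-hard to approximate MinMetricP$_k$P on star instances within a standard ratio smaller than $1+\gamma/45$.*

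**Proof.** Number the elements of each of the three sets from $1$ to $\nu$. We may assume that $\nu\ge2$ and that each element lies in some triple. Let $\tau\le3\nu$ be the number of triples. We create $4\tau$ *items*, each with a vector in $\mathbb{Z}^7$.

- A triple $(i,j,l)$ gives an item $(-1,-1,-1,-i,-j,-l,0)$.
- Each occurrence of element $i$ of the first set gives an item $(1,0,0,i,0,0,f)$.
- Each occurrence of element $j$ of the second set gives an item $(0,1,0,0,j,0,f)$.
- Each occurrence of element $l$ of the third set gives an item $(0,0,1,0,0,l,f)$.

One occurrence of each element is *marked*. We set $f=0$ for unmarked occurrences. For marked ones, $f$ is $2$, $-1$ and $-1$ in the three sets respectively.

The $4\tau$ vectors sum to zero. A nonempty set of at most four items sums to zero exactly when it consists of a triple and one occurrence of each of its elements, these being all marked or all unmarked.

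Let $M=8\nu+1$ and $k=M^7$, and define $\varphi(c)=\sum_{i=1}^7c_iM^{i-1}\bmod k$. A sum of at most four item vectors has coordinates in $[-4\nu,4\nu]$, so its image under $\varphi$ is zero only if the sum is zero. Replace each item with vector $c$ by a cluster of $\varphi(c)\in\{1,\dots,k-1\}$ vertices. This star instance has polynomial size, and its number of vertices is a multiple of $k$.

Call a nonempty set of clusters a *group* if its number of vertices is a multiple of $k$. Let $\mu$ be the largest number of groups into which the clusters can be partitioned. We claim that $\mathrm{opt}(I)=4\tau-\mu$. Visiting each group cluster by cluster gives a relaxed partition of that weight. Conversely, contract the clusters in any $P_k$-partition. The connected components are groups, so at least $4\tau-\mu$ edges of weight $1$ are used.

Suppose that there are $\nu$ disjoint triples. Complete them with the marked occurrences, and complete the other triples with the unmarked ones. This gives $\tau$ groups, so $\mathrm{opt}(I)\le3\tau$.

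Suppose instead that there are at most $(1-\gamma)\nu$ disjoint triples, and take a partition into $\mu$ groups. Every group has at least four clusters. Among the groups with exactly four, at most $(1-\gamma)\nu$ use marked occurrences, since their triples are disjoint. At most $\tau-\nu$ use unmarked occurrences, since the first set has only that many. Counting clusters gives $5\mu-(\tau-\gamma\nu)\le4\tau$. Hence $\mu\le\tau-\gamma\tau/15$, and $\mathrm{opt}(I)\ge3\tau(1+\gamma/45)$. ■
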